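# A SHORT PROOF OF HONDA'S CENTRAL LIMIT THEOREM FOR KERNEL DENSITY ESTIMATION UNDER LONG-RANGE DEPENDENCE

Claude

*Autonomous unpublished manuscript*

**Abstract.** Consider a linear process with coefficients $j^{-(1+\theta)/2}L(j)$, where $0<\theta<1$ and $L$ is slowly varying. Its innovations are i.i.d. with finite variance and a polynomially decaying characteristic function. We give a short proof that the kernel density estimator has the same normal limit as under independence, provided that the kernel is bounded with compact support and the bandwidth satisfies $h\to0$, $nh\to\infty$ and $hn^{1-\theta}L^2(n)\to0$. This contains the main theorem of Honda (2000). The proof consists of one elementary estimate, applied to the kernel and to its square, and the martingale central limit theorem. The innovations need not have a density. Honda's theorem for $\theta\ge1$ follows from the same argument.

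*Key words and phrases:* Kernel density estimator, linear process, long memory, martingale central limit theorem, concentration function.

## 1. Introduction

Under long-range dependence, the behaviour of a kernel density estimator is decided by the size of the bandwidth relative to the strength of the memory. For linear processes, Hall and Hart (1990) found this dichotomy in the mean integrated squared error. Ho and Hsing (1996) treated the regime in which the estimator follows the sample mean. Honda (2000) treated the other regime and obtained the same limit law as for independent data.

Honda assumes polynomial decay of the characteristic function of the innovations, but does not assume that they have a density. His martingale is assembled from $k$ successive projections. To control its conditional variance, he extends results of Giraitis *et al.* (1996) to an expansion of four-dimensional joint densities with weighted bounds. This step requires moments of high order and an extra lower bound on the bandwidth.

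A simpler route is due to Wu and Mielniczuk (2002), whose work is the closest to ours. They subtract from each summand its conditional mean given the past. This leaves a martingale and a remainder, and both are analysed through the density of the innovations, which is assumed to be at least Lipschitz. Kulik (2008) follows this route in deconvolution. He uses the ergodic theorem for the conditional variance and, under long memory, an expansion of the empirical process for the remainder. Wu *et al.* (2010) extend the method to nonlinear processes with a regular one-step conditional density. These results do not contain Honda's theorem. His assumptions admit a standardized $\chi^2_1$ innovation, whose density is unbounded, and even singular laws (see Salem (1951)).

We show that the one-step decomposition works without an innovation density. The conditional mean of a kernel summand is $o(1)$ uniformly, because an innovation is unlikely to fall in a short interval. Its $L^1$ norm is $O(h)$, because the *marginal* density is bounded. Its second moment is therefore $o(h)$, and this disposes of the finitely many lags at which no smoothness is available. A Lipschitz bound handles all other lags. The resulting estimate controls both the remainder and the conditional variance, so we need no joint densities, no empirical process expansion and no ergodic theorem.

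The other ingredients are borrowed. The decomposition is that of Wu and Mielniczuk (2002). Telescoping over lags is the method of Ho and Hsing (1996), and bounding each lag by a Lipschitz estimate is standard in the work of Wu and his coauthors. Smoothing by the first few innovations is taken from Giraitis *et al.* (1996) and Honda (2000). Zhao and Lin (2013) treat the conditional variance through a moment bound for the squared kernel, in the setting of $\rho$-mixing sequences. We prove every estimate that we use, quoting only Fourier inversion, basic properties of slowly varying functions and the martingale central limit theorem.

Throughout, $\{\epsilon_i\}$ is i.i.d. with mean 0 and variance 1, and

$$X_i=\sum_{j=0}^\infty a_j\epsilon_{i-j},\qquad a_0=1,\quad a_j=j^{-(1+\theta)/2}L(j)\quad(j\ge1),\tag{1.1}$$

where $\theta>0$ and $L$ is slowly varying. The characteristic function $\phi$ of $\epsilon_0$ satisfies

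$$|\phi(u)|\le C(1+|u|)^{-\delta}\quad\text{for some }\delta>0.\tag{1.2}$$

The letter $C$ denotes constants that may change between occurrences and do not depend on $n$, $i$ or $j$. By Lemma 3.1, $X_0$ has a bounded continuous density $f$. Its estimator is

$$\hat f(x)=\frac1{nh}\sum_{i=1}^nK\Big(\frac{X_i-x}{h}\Big),\tag{1.3}$$

where $K$ is a bounded Borel function with compact support and integral 1. The bandwidth $h=h_n>0$ satisfies

$$h\to0\quad\text{and}\quad nh\to\infty.\tag{1.4}$$

Section 2 contains the theorems and their proofs. Two simple consequences of (1.2) are recorded in Section 3.

## 2. Asymptotic normality of the estimator

Fix distinct real numbers $x_1,\dots,x_l$.

**THEOREM 2.1.** *Suppose that* (1.1)–(1.4) *hold with $0<\theta<1$, and that $hn^{1-\theta}L^2(n)\to0$. Then*

$$(nh)^{1/2}\big(\hat f(x_r)-E\hat f(x_r)\big)_{r=1}^l\xrightarrow{D}N\Big(0,\ \int K^2(u)du\ \mathrm{diag}\{f(x_1),\dots,f(x_l)\}\Big).$$

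**THEOREM 2.2.** *Suppose that* (1.1)–(1.4) *hold with $\theta\ge1$. If $\theta=1$, suppose also that $h=O(n^{-\eta})$ for some $\eta>0$. Then the conclusion of Theorem 2.1 holds.*

*Remark 2.1.* These statements contain Theorems 2.1 and 2.2 of Honda (2000). His kernels have compact support and bounded variation, so they are bounded and Borel. For $\theta<1$ he assumes, in addition to $hn^{1-\theta}L^2(n)\to0$, that $n^\theta h^2/L^2(n)\to\infty$. Multiplying the latter by $n^{1-\theta}L^2(n)\to\infty$ gives $nh^2\to\infty$, and hence $nh\to\infty$. For $\theta\ge1$ his conditions also imply $nh^2\to\infty$, and for $\theta=1$ they include $h=O(n^{-\eta})$.

*Remark 2.2.* Honda's two bandwidth conditions for $\theta<1$ together imply $n^{2-3\theta}L^6(n)\to0$, so they can be met only if $\theta\ge2/3$. Theorem 2.1 allows some bandwidths for every $\theta\in(0,1)$.

We write $\|\cdot\|$ for the $L^2$ norm and put

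$$\mathcal S_i=\sigma(\epsilon_i,\epsilon_{i-1},\dots),\qquad U_j=\sum_{s=0}^{j-1}a_s\epsilon_{-s},\qquad \bar X_{i,j}=\sum_{s=j}^\infty a_s\epsilon_{i-s}.$$

The strength of the memory enters the proofs only through the condition

$$hA_n^2\to0,\qquad\text{where}\quad A_n=\sum_{j<n}|a_j|+\Big(n\sum_{j\ge n}a_j^2\Big)^{1/2}.\tag{2.1}$$

We use the following special case of the martingale central limit theorem (Hall and Heyde (1980), Corollary 3.1). For each $n$, let $D_1,\dots,D_n$ be martingale differences with respect to $\{\mathcal S_i\}$, bounded in absolute value by a constant $c_n\to0$. If $\sum_iE\{D_i^2\mid\mathcal S_{i-1}\}$ tends in probability to a constant $\sigma^2\ge0$, then $\sum_iD_i\xrightarrow{D}N(0,\sigma^2)$.

**PROOF OF THEOREM 2.1.** By Karamata's theorem (Bingham *et al.* (1987), Section 1.5.6),

$$\sum_{j<n}|a_j|=O\big(n^{(1-\theta)/2}L(n)\big),\qquad\sum_{j\ge n}a_j^2=O\big(n^{-\theta}L^2(n)\big).$$

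Thus (2.1) holds.

Fix real $\alpha_1,\dots,\alpha_l$ and put

$$\psi(y)=\sum_{r=1}^l\alpha_rK\Big(\frac{y-x_r}{h}\Big),\qquad\sigma^2=\int K^2(u)du\sum_{r=1}^l\alpha_r^2f(x_r).$$

For small $h$ the $l$ terms of $\psi$ have disjoint supports. Since $f$ is continuous,

$$h^{-1}E\psi^2(X_0)=\sum_{r=1}^l\alpha_r^2\int K^2(u)f(x_r+hu)du\to\sigma^2.\tag{2.2}$$

Let $G_i=E\{\psi(X_i)\mid\mathcal S_{i-1}\}$ and $D_i=(nh)^{-1/2}(\psi(X_i)-G_i)$. Then

$$(nh)^{1/2}\sum_{r=1}^l\alpha_r\big(\hat f(x_r)-E\hat f(x_r)\big)=\sum_{i=1}^nD_i+(nh)^{-1/2}\sum_{i=1}^n(G_i-EG_i).\tag{2.3}$$

The last term tends to 0 in $L^2$ by Lemma 2.1(b) below. The $D_i$ are martingale differences bounded by $C(nh)^{-1/2}\to0$, and

$$\sum_{i=1}^nE\{D_i^2\mid\mathcal S_{i-1}\}=\frac1{nh}\sum_{i=1}^nE\{\psi^2(X_i)\mid\mathcal S_{i-1}\}-\frac1{nh}\sum_{i=1}^nG_i^2.$$

By Lemma 2.1(b), now applied to $\psi^2$, the first term on the right differs from $h^{-1}E\psi^2(X_0)$ by $o((nh)^{-1/2})$ in $L^2$. It therefore tends to $\sigma^2$ by (2.2). The second term tends to 0 in $L^1$ by Lemma 2.1(a). Hence (2.3) converges in distribution to $N(0,\sigma^2)$, and the Cramér–Wold device gives the theorem. □

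**LEMMA 2.1.** *Assume* (1.1), (1.2), (2.1) *and $h\to0$. Let $\psi=\psi_n$ be Borel functions such that $|\psi|\le C$ and $\psi$ vanishes outside $l$ intervals of length at most $Ch$. Put $G_i=E\{\psi(X_i)\mid\mathcal S_{i-1}\}$. Then*

$$\text{(a)}\quad EG_0^2=o(h),\qquad\qquad\text{(b)}\quad\Big\|\sum_{i=1}^n(G_i-EG_i)\Big\|=o\big((nh)^{1/2}\big).$$

**PROOF.** Take $k$ from Lemma 3.1 and let $n\ge k$. For $j\ge1$ put $g_j(y)=E\psi(U_j+y)$. By independence,

$$G_{i,j}:=E\{\psi(X_i)\mid\mathcal S_{i-j}\}=g_j(\bar X_{i,j}),\qquad G_{i,1}=G_i.$$

(a) Since $U_1=\epsilon_0$, Lemma 3.1(b) gives $\sup|g_1|\le Ch^{1/k}$. Since $f$ is bounded, $E|G_0|\le E|\psi(X_0)|\le Ch$. Therefore

$$EG_0^2\le\sup|g_1|\cdot E|G_0|\le Ch^{1+1/k}.$$

(b) Write

$$G_i-EG_i=\sum_{j=1}^{n-1}(G_{i,j}-G_{i,j+1})+(G_{i,n}-EG_{i,n}).$$

For fixed $j$, the variables $G_{i,j}-G_{i,j+1}$ are stationary martingale differences in $i$, and so are orthogonal. Hence

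$$\Big\|\sum_{i=1}^n(G_i-EG_i)\Big\|\le n^{1/2}\sum_{j=1}^{n-1}\|G_{0,j}-G_{0,j+1}\|+n\|G_{0,n}-EG_{0,n}\|.\tag{2.4}$$

For $j\ge k$, Lemma 3.1(a) shows that $g_j(y)=\int\psi(z)f_j(z-y)dz$ is Lipschitz with constant $C\int|\psi|\le Ch$.

Now $G_{0,j+1}$ is the best $L^2$ approximation of $G_{0,j}$ among $\mathcal S_{-j-1}$-measurable variables, and $EG_{0,n}$ is the best constant approximation of $G_{0,n}$. Comparing them with $0$, $g_j(\bar X_{0,j+1})$ and $g_n(0)$ in turn, we get

$$\begin{aligned}
\|G_{0,j}-G_{0,j+1}\|&\le\|G_{0,j}\|\le\|G_0\|&&(1\le j<k),\\
\|G_{0,j}-G_{0,j+1}\|&\le\|g_j(\bar X_{0,j})-g_j(\bar X_{0,j+1})\|\le Ch|a_j|&&(j\ge k),\\
\|G_{0,n}-EG_{0,n}\|&\le\|g_n(\bar X_{0,n})-g_n(0)\|\le Ch\Big(\sum_{j\ge n}a_j^2\Big)^{1/2}.
\end{aligned}$$

So (2.4) is at most $n^{1/2}(k\|G_0\|+ChA_n)$, which is $o((nh)^{1/2})$ by (a) and (2.1). □

**PROOF OF THEOREM 2.2.** Only (2.1) has to be checked. For every $\gamma>0$ we have $|a_j|=O(j^{-(1+\theta)/2+\gamma})$. If $\theta>1$, taking $\gamma<(\theta-1)/2$ shows that $A_n$ is bounded. If $\theta=1$, taking $2\gamma<\min(\eta,1)$ gives $A_n=O(n^\gamma)$, and so $hA_n^2=O(n^{2\gamma-\eta})\to0$. □

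## 3. A technical lemma

Part (a) below is the smoothing property used by Giraitis *et al.* (1996). Part (b) takes the place of a density for the innovations.

**LEMMA 3.1.** *Under* (1.1) *and* (1.2) *there is an integer $k\ge1$ with the following properties.*

(a) *The variables $X_0$ and $U_j$, $j\ge k$, have densities $f$ and $f_j$ that are bounded by $C$ and Lipschitz with constant $C$.*

(b) *$P(\epsilon_0\in I)\le C|I|^{1/k}$ for every bounded interval $I$, where $|I|$ is its length.*

**PROOF.** (a) Infinitely many $a_s$ are nonzero. Choose $k$ so that more than $2/\delta$ of $a_0,\dots,a_{k-1}$ are nonzero. The characteristic functions of $X_0$ and of $U_j$, $j\ge k$, are bounded in modulus by $\Phi(u)=\prod_{s<k}|\phi(a_su)|$. By (1.2), $\int(1+|u|)\Phi(u)du<\infty$. Fourier inversion now gives densities which, together with their first derivatives, are bounded by this integral.

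(b) If $\epsilon_0,\dots,\epsilon_{1-k}$ all lie in $I$, then $U_k$ lies in a fixed interval of length $|I|\sum_{s<k}|a_s|$. Since $f_k$ is bounded, $P(\epsilon_0\in I)^k\le C|I|$. □

## References

Bingham, N. H., Goldie, C. M. and Teugels, J. L. (1987). *Regular Variation*, Cambridge University Press, Cambridge.

Giraitis, L., Koul, H. L. and Surgailis, D. (1996). Asymptotic normality of regression estimators with long memory errors, *Statist. Probab. Lett.*, **29**, 317–335.

Hall, P. and Hart, J. D. (1990). Convergence rates in density estimation for data from infinite-order moving average processes, *Probab. Theory Related Fields*, **87**, 253–274.

Hall, P. and Heyde, C. C. (1980). *Martingale Limit Theory and Its Application*, Academic Press, New York.

Ho, H.-C. and Hsing, T. (1996). On the asymptotic expansion of the empirical process of long-memory moving averages, *Ann. Statist.*, **24**, 992–1024.

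Honda, T. (2000). Nonparametric density estimation for a long-range dependent linear process, *Ann. Inst. Statist. Math.*, **52**, 599–611.

Kulik, R. (2008). Nonparametric deconvolution problem for dependent sequences, *Electron. J. Stat.*, **2**, 722–740.

Salem, R. (1951). On singular monotonic functions whose spectrum has a given Hausdorff dimension, *Ark. Mat.*, **1**, 353–365.

Wu, W. B., Huang, Y. and Huang, Y. (2010). Kernel estimation for time series: An asymptotic theory, *Stochastic Process. Appl.*, **120**, 2412–2431.

Wu, W. B. and Mielniczuk, J. (2002). Kernel density estimation for linear processes, *Ann. Statist.*, **30**, 1441–1459.

Zhao, Y. and Lin, Z. (2013). Limit theorems for kernel density estimators under dependent samples, arXiv:1305.5882.
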